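# On Bivariate Kaplan–Meier and Aalen–Johansen Estimation on the Entire Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theorems for bivariate survival functions and transition probabilities are usually confined to rectangles on which a positive fraction of the sample stays under observation. We remove this restriction for two non-Markov multi-state processes under arbitrary independent bivariate censoring. An explicit estimator without tuning parameter obeys a strong law on the entire plane. It converges weakly there, with valid resampling, if the probability of being uncensored has a finite inverse *second* moment. On the line an inverse first moment suffices. In the plane, no moment of order $p<2$ suffices for any estimator. The optimal rate is then $n^{-p/(p+2)}$ up to a logarithmic factor, although a known censoring distribution would allow the rate $n^{-1/2}$ for all $p\ge1$. We also show that the Volterra and Dabrowska estimators can diverge.

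## 1. Introduction

The theory of the Kaplan–Meier estimator covers the whole time axis. Stute & Wang [18] proved the strong law for every integrable function. Let $T$ be the lifetime and $G$ the survival function of the censoring time. Bounded functionals are estimated with asymptotically normal errors of order $n^{-1/2}$ once $\mathbb E[1/G(T)]<\infty$, see Gill [9], Ying [23], Stute [17] and Akritas [1]. The same condition gives finite variance when one weights with the true $G$. Whole-axis results are needed for means, variances and reserves, since these depend on the tail.

For two lifetimes there are many estimators. Campbell & Földes [6] multiply Kaplan–Meier estimators along a path, and Burke [5] uses this product as an inverse weight. Other reductions to one dimension appear in Dai & Bao [8] and, for extremes, in Bladt [4]. The best known estimators are those of Dabrowska [7] and Prentice & Cai [13], which Gill, van der Laan & Wellner [10] analyse together with the Volterra estimator. Van der Laan [19] obtains efficiency under regularity conditions; see also the recent preprint [25]. To our knowledge, the limit theory for general bivariate censoring requires the at-risk probability to be bounded away from zero.

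Bathke & Christiansen [3] introduced bivariate transition rates in order to calculate second moments in non-Markov multi-state models. Bathke [2] estimates these rates and solves a Volterra equation. He proves consistency on rectangles, assuming finite cumulative rates and removing a perturbation parameter in an iterated limit. He asks for asymptotic normality, a bootstrap, and uniform convergence on the entire plane.

We study these questions for two subjects with separate censoring times, the generality foreseen in [2, Remark 5.10]. The results are as follows.

1. A multi-state version of Burke's estimator is strongly uniformly consistent on the entire observable plane. Only integrability of the target is required (Theorem 5.1).
2. A distribution-free risk bound, a functional central limit theorem and half-sample resampling hold under one moment condition. For bounded functionals it is $\mathbb E[G(T)^{-2}]<\infty$ (Theorem 5.2).
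3. No estimator can work with a smaller exponent than 2, even if all marginal laws are known (Theorem 6.1).
4. The unperturbed estimator of [2] and Dabrowska's estimator can both diverge, even when all inverse moments of $G(T)$ are finite (Theorems 7.1 and 7.2).

The third result separates the plane from the line. Ignorance of the censoring distribution slows the rate of convergence, although censoring is completely independent of the lifetimes.

Several ideas are borrowed. Reverse supermartingales were used for the Kaplan–Meier estimator in [18]. Uniformity comes from an inequality of Ivanisvili, van Handel & Volberg [11], combined with an entropy bound of the kind studied by Pisier [12]. The lower bound uses moment matching as in Wu & Yang [22]. Its closest relative is the bound of Zeng, Balakrishnan, Han & Kennedy [24] for treatment effects with many strata. Unattainable information bounds in other models go back to Ritov & Bickel [15] and Robins & Ritov [16].

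Sections 2 and 3 give the framework and notation, and Section 4 defines the estimator. Section 5 contains the limit theorems. Section 6 applies them to cash flows and proves the lower bound. Section 7 gives the two examples of divergence.

## 2. Multi-state modelling framework

Let $Z=(Z_1,Z_2)$ be two càdlàg jump processes on a finite state space, with indicator processes $I_{k,i}$ and counting processes $N_{k,ij}$. Their joint law is arbitrary. The present time is $0$. We omit the landmark of [2], since conditioning on it amounts to taking a subsample.

Some states are designated as absorbing, and $T_k\in[0,\infty]$ is the time at which $Z_k$ enters one of them. Let $R=(R_1,R_2)\in[0,\infty]^2$ be the censoring times. We observe $Z_k$ on $[0,X_k]$, where $X_k=T_k\wedge R_k$. Thus a censoring time is not seen after absorption. A single subject corresponds to $Z_1=Z_2$ and $R_1=R_2$.

**Assumption 2.1.** The variables $O^m=(Z^m,R^m)$ are independent copies of $(Z,R)$, and $R$ is independent of $Z$.

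**Definition 2.2.** A *payment measure* is a random signed measure $A$ on $[0,\infty)^2$ that is concentrated on $\{\boldsymbol t\le T\}$, and whose restriction to $[0,t_1]\times[0,t_2]$ is determined by $Z_1$ up to $t_1$ and $Z_2$ up to $t_2$.

There are three basic examples.

- The measure $A=\mathrm dN_{1,i_1j_1}\otimes \mathrm dN_{2,i_2j_2}$ has the mean $\boldsymbol Q_{\boldsymbol{ij}}$ of [2].
- Let $\mathrm dI_{k,i}$ include the atom $I_{k,i}(0)$ at zero. Then $A=\mathrm dI_{1,i_1}\otimes \mathrm dI_{2,i_2}$ gives
$$\mathbb E A([0,\boldsymbol t])=\boldsymbol P_{\boldsymbol i}(\boldsymbol t)=\mathbb P(Z_1(t_1)=i_1,Z_2(t_2)=i_2).$$
- If $T$ is finite, $A=\Phi(Z)\delta_T$ represents an arbitrary path functional $\Phi$.

## 3. Notation

Inequalities between points of the plane are coordinatewise. Put
$$G(\boldsymbol t)=\mathbb P(R\ge\boldsymbol t),\qquad S(\boldsymbol t)=\mathbb P(T\ge\boldsymbol t),\qquad H=SG,\qquad D=\{G>0\}.$$
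Mass outside $D$ is almost surely never observed, so we replace $A$ by its restriction to $D$. This does not change $A([0,\boldsymbol t])$ for $\boldsymbol t\in D$, and it changes nothing if $G(T)>0$ almost surely.

Write $a=\mathbb EA$ and $b=\mathbb E|A|$. We assume throughout that $b$ is finite. The observed part of $A$ is $\alpha(\mathrm d\boldsymbol t)=1\{\boldsymbol t\le R\}A(\mathrm d\boldsymbol t)$.

For a signed measure $\mu$, let $\|\mu\|_v$ be its total variation and let $\|\mu\|_\square=\sup_{\boldsymbol t\in[0,\infty)^2}|\mu([0,\boldsymbol t])|$. The norm of $L^q(\mathbb P)$ is $\|\cdot\|_q$, and
$$M_p=\Big\|\int G^{-p/2}\,\mathrm d|A|\Big\|_2 .$$
For $A=\Phi\delta_T$ this is $M_p^2=\mathbb E[\Phi^2G(T)^{-p}]$. Constants $C$ depend at most on $p$.

## 4. Transition Rates and Path Weights

The bivariate transition rate is $\boldsymbol Q_{\boldsymbol{ij}}(\mathrm d\boldsymbol u)/\boldsymbol P_{\boldsymbol i}(\boldsymbol u^-)$. To recover $\boldsymbol Q_{\boldsymbol{ij}}$, one multiplies its Nelson–Aalen estimator by an estimate of $\boldsymbol P_{\boldsymbol i}(\boldsymbol u^-)$. In [2] this estimate solves a Volterra equation. We use instead the observed fraction at risk in $\boldsymbol i$, multiplied by the following weight.

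**Definition 4.1.** Let
$$W_n(\boldsymbol t)=\prod_{v<t_2}\Big(1+\frac{\#\{m:R^m_2=v<T^m_2\}}{\#\{m:X_2^m>v\}}\Big)\prod_{u<t_1}\Big(1+\frac{\#\{m:R^m_1=u<T^m_1,\ X_2^m\ge t_2\}}{\#\{m:X_1^m>u,\ X_2^m\ge t_2\}}\Big)$$
and
$$\hat a_n(\mathrm d\boldsymbol t)=\frac1n\sum_{m=1}^nW_n(\boldsymbol t)\,\alpha^m(\mathrm d\boldsymbol t).$$

The weight is only needed where some $X^m\ge\boldsymbol t$, so no denominator vanishes. For $A=\delta_T$ this is the estimator of Burke [5], up to conventions. We do not assume that cumulative rates are finite.

**Remark 4.2.** We may assume that $R_1$ and $R_2$ have no finite atoms. To see this, transform axis $k$ by $\phi_k(t)=t+\mathbb P(R_k<t)$. When $R_k=r$, replace it by $R_k'=\phi_k(r)+U_k\mathbb P(R_k=r)$, with independent uniform variables $U_k$. Then $t\le R_k$ if and only if $\phi_k(t)\le R_k'$. A factor $1+c/y$ of $W_n$ becomes $\prod_{i=0}^{c-1}(1+1/(y+i))$, which is the same number. Hence $G$, $M_p$ and $\hat a_n$ are preserved. We use this reduction until the end of Section 5.

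For $\boldsymbol t\in D$ let $\gamma_{\boldsymbol t}$ be the path $(0,0)\to(0,t_2)\to\boldsymbol t$. The *exit point* of a vector is the last point of the path that it dominates. Let $e=e(\boldsymbol t)$ be the exit point of $X$. Let $\epsilon=\epsilon(\boldsymbol t)$ indicate that $R$ exits strictly before $T$.

Let $g_{\boldsymbol t}$ be the law of the exit point of $R$, restricted to $\gamma_{\boldsymbol t}\setminus\{\boldsymbol t\}$. It equals $\mathbb P(R_2\in \mathrm dv)$ on the vertical leg and $\mathbb P(R_1\in \mathrm du,R_2\ge t_2)$ on the horizontal leg. Along the path we have univariate random censorship, so $\mathbb P(\epsilon=1,e\in \mathrm d\boldsymbol x)=S(\boldsymbol x)g_{\boldsymbol t}(\mathrm d\boldsymbol x)$ and
$$\int G^{-1}\mathrm dg_{\boldsymbol t}=\log\frac1{G(\boldsymbol t)},\qquad \int G^{-1-p}\,\mathrm dg_{\boldsymbol t}\le G(\boldsymbol t)^{-p}\quad(p\ge1).\tag{4.1}$$

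For each rational $u\ge0$ we have $S(u,T_2)>0$ almost surely on $\{T_1\ge u\}$. Since $A$ is concentrated below $T$, it follows that for $b$-almost every $\boldsymbol t$,
$$H>0\quad\text{on }\gamma_{\boldsymbol t}\setminus\{\boldsymbol t\}.\tag{4.2}$$
We consider only such $\boldsymbol t$. The value $H(\boldsymbol t)$ itself may be zero. Define
$$J(\boldsymbol t)=\frac{\epsilon}{H(e)},\qquad K(\boldsymbol t)=\int\frac{1\{X\ge\boldsymbol x\}}{G(\boldsymbol x)H(\boldsymbol x)}\,g_{\boldsymbol t}(\mathrm d\boldsymbol x),\qquad \psi=\frac{\alpha}{G}+(J-K)\,a .$$
Both $J(\boldsymbol t)$ and $K(\boldsymbol t)$ have mean $\log(1/G(\boldsymbol t))$.

## 5. Estimation on the Entire Plane

**Theorem 5.1.** For every $b$-integrable $\varphi$, we have $\int\varphi\,\mathrm d\hat a_n\to\int\varphi\,\mathrm da$ almost surely and in $L^1$. Moreover, $\|\hat a_n-a\|_\square\to0$ almost surely.

**Theorem 5.2.** Let $p=2$ and suppose that $M_p<\infty$.

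a) For all $n$, $\ \mathbb E\|\hat a_n-a\|_\square^2\le CM_p^2/n$.

b) We have $n\,\mathbb E\|\hat a_n-n^{-1}\sum_m\psi^m\|_\square^2\to0$. The process $\sqrt n(\hat a_n-a)([0,\cdot])$ converges weakly in $\ell^\infty([0,\infty)^2)$ to a tight centred Gaussian process with the covariance of $\psi([0,\cdot])$.

c) Keep each observation with probability $1/2$, independently, and compute $\hat a_n^*$ from those kept. Given the data, $\sqrt n(\hat a_n^*-\hat a_n)([0,\cdot])$ has the same weak limit, in probability.

The conclusions also hold with any $p\in(1,2)$ if $R_1,R_2$ have no finite atoms and
$$\mathbb P(R_1\in \mathrm du,R_2\ge v)\le \frac{G(u,v)}{G(u,0)}\,\mathbb P(R_1\in \mathrm du)\qquad\text{for all }v.\tag{5.1}$$

**Remark 5.3.** Condition (5.1) says that a late $R_2$ does not raise the hazard of $R_1$. It holds for independent and for identical censoring times. For $\boldsymbol P_{\boldsymbol i}$ and $\boldsymbol Q_{\boldsymbol{ij}}$ we have $M_2\le\|(1+n_1)(1+n_2)/G(T)\|_2$, where $n_k$ is the number of jumps of $Z_k$. In an acyclic model, $\mathbb E[G(T)^{-2}]<\infty$ is therefore enough.

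We state three lemmas and collect all proofs after them. Given $N$ observations and a point $\boldsymbol t$, rank the observations by their exit points, the last exit first. Almost surely no censored exit is tied with another exit, for any $\boldsymbol t$. Put
$$V(\boldsymbol t)=\prod_{k=1}^N\big(1+\epsilon_{(k)}/k\big).$$
If $X^m\ge\boldsymbol t$, then $W_n(\boldsymbol t)=V^m(\boldsymbol t)$, where $V^m$ is computed from the other $n-1$ observations. In particular, $V^m$ is independent of $O^m$.

**Lemma 5.4.** Let $V^{-j}$ be computed without observation $j$. Let $V^+$ be computed with an additional observation $O^0$, whose rank is $r$.

a) We have $\sum_jV^{-j}\le NV$ and
$$\frac{V^+}{V}=\Big(1+\frac{\epsilon^0}{r}\Big)\prod_{k=r}^N\Big(1-\frac{\epsilon_{(k)}}{(k+1)^2}\Big)\le2.\tag{5.2}$$

b) For integers $q\ge1$, $\ \mathbb E[(GV)^q(\boldsymbol t)]\le q!$. Moreover,
$$0\le1-\mathbb E[GV(\boldsymbol t)]\le\sqrt2\int e^{-NH/2}G^{-1}\,\mathrm dg_{\boldsymbol t}.$$

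c) As $N\to\infty$, $GV(\boldsymbol t)\to1$ in every $L^q$, and $NG(V^+-V)(\boldsymbol t)\to (J^0-K^0)(\boldsymbol t)$ in probability.

The next lemma is a Hardy-type inequality. It is the source of the exponent 2.

**Lemma 5.5.** Under the assumptions of Theorem 5.2,
$$\Big\|\int(J+K)\,\mathrm db\Big\|_2\le CM_p,\qquad \sqrt n\,\|\mathbb E\hat a_n-a\|_v\le CM_p,\qquad \sqrt n\,\|\mathbb E\hat a_n-a\|_v\to0 .$$

**Lemma 5.6.** Let $\Delta_n=(n+1)\hat a_{n+1}-n\hat a_n$, where the added observation is $O^0$. Under the assumptions of Theorem 5.2,
$$\mathbb E\|\Delta_n\|_v^2\le CM_p^2,\qquad \mathbb E\|\Delta_n-\psi^0\|_\square^2\to0.$$

*Proof of Lemma 5.4.* a) Formula (5.2) holds because the ranks $k\ge r$ move up by one. For the inequality, let $V_k$ and $\Sigma_k$ be the product and the sum of its leave-one-out versions for the first $k$ ranks. Then $\Sigma_1=1\le V_1$, and by induction
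$$\Sigma_k=\Big(1+\frac{\epsilon_{(k)}}{k-1}\Big)\Sigma_{k-1}+V_{k-1}\le(k+\epsilon_{(k)})V_{k-1}=kV_k .$$

b) Condition on all $T^l$ and let $\boldsymbol x$ move along the path. Let $y$ be the number of observations still at risk, and let $V_{\boldsymbol x}$ be the product of the factors met so far. Consider the bounded process
$$(G(\boldsymbol x)V_{\boldsymbol x})^qf(y),\qquad f(y)=\prod_{i=1}^q\frac{y+1}{y+i}\in[1/q!,1].$$
For $y>0$, censorings occur at rate $y\,\mathrm dg_{\boldsymbol t}/G$, and each multiplies the process by $1+q/y$. The factor $G^q$ has relative drift $-q\,\mathrm dg_{\boldsymbol t}/G$. Other exits cannot increase the process, because $f$ is non-decreasing. So the process is a supermartingale, which gives the moment bound.

For $q=1$ we have $f=1$, and there is drift only when $y=0$. Hence
$$1-\mathbb E[GV(\boldsymbol t)]=\int\mathbb E[V_{\boldsymbol x}1\{y=0\}]\,g_{\boldsymbol t}(\mathrm d\boldsymbol x).$$
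Apply Cauchy–Schwarz with $\|V_{\boldsymbol x}\|_2\le\sqrt2/G(\boldsymbol x)$ and $\mathbb P(y=0)\le e^{-NH(\boldsymbol x)}$.

c) For $\boldsymbol x\ne\boldsymbol t$ on the path, (4.2) and the consistency of the univariate product-limit estimator give $V_{\boldsymbol x}\to1/G(\boldsymbol x)$. Since $V\ge V_{\boldsymbol x}$, we get $\liminf GV(\boldsymbol t)\ge1$ almost surely. The mean is at most one and all moments are bounded, so $GV(\boldsymbol t)\to1$ in $L^q$.

Now fix $O^0$. Almost surely $H(e^0)>0$. The Glivenko–Cantelli theorem along the path gives $N\epsilon^0/r\to J^0$ and
$$N\sum_{k\ge r}\frac{\epsilon_{(k)}}{(k+1)^2}\to\int1\{X^0\ge\boldsymbol x\}\,H^{-2}S\,\mathrm dg_{\boldsymbol t}=K^0 .$$
Insert these limits in (5.2). ∎

*Proof of Theorem 5.1.* By linearity let $A\ge0$ and $\varphi\ge0$, and put $\xi_n=\int\varphi\,\mathrm d\hat a_n$. Let $\mathcal S_n$ be the σ-algebra of events invariant under permutations of the first $n$ observations. By Lemma 5.4 a),
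$$\mathbb E[\xi_{n-1}\mid\mathcal S_n]=\frac1n\sum_m\int\varphi\,\frac{\sum_{j\ne m}(V^m)^{-j}}{n-1}\,\mathrm d\alpha^m\le\xi_n .$$
By parts b) and c), $\mathbb E\xi_n=\int\varphi\,\mathbb E[GV^1]\,\mathrm da\to\int\varphi\,\mathrm da$. A reverse supermartingale with bounded means converges almost surely and in $L^1$. The limit is constant by the Hewitt–Savage law, so it equals $\int\varphi\,\mathrm da$. Uniform convergence follows by applying this to the finitely many brackets of Lemma A.1. ∎

*Proof of Lemma 5.5.* Put $\nu_1(\mathrm du)=G(u,0)^{p-2}\mathbb P(R_1\in \mathrm du)$ and $\nu_2(\mathrm dv)=G(0,v)^{p-2}\mathbb P(R_2\in \mathrm dv)$. Each has mass at most $1/(p-1)$. The measure $G^{p-2}g_{\boldsymbol t}$ equals $\nu_2$ on the vertical leg and is at most $\nu_1$ on the horizontal leg. The latter is immediate for $p=2$ and follows from (5.1) otherwise.

For a function $h\ge0$ and an axis-parallel line $L$, let $h_L^*=\sup_{\boldsymbol x\in L}h(\boldsymbol x)1\{\boldsymbol x\le X\}$. If $\boldsymbol x\in L$ and $\boldsymbol x\le T$, then
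$$G(\boldsymbol x)h(\boldsymbol x)^2=\mathbb E[1\{\boldsymbol x\le R\}h(\boldsymbol x)^2\mid T]\le\mathbb E[(h^*_L)^2\mid T].$$
Apply this at each point of $\gamma_{\boldsymbol t}$, with $L$ perpendicular to the path, and integrate against $\nu_1$ and $\nu_2$. This gives a variable $\Theta_h(T)$ with
$$\sup_{\boldsymbol t\le T}\int G^{p-1}h^2\,\mathrm dg_{\boldsymbol t}\le\Theta_h(T),\qquad \mathbb E\Theta_h\le C\sup_L\mathbb E(h_L^*)^2.\tag{5.3}$$

*The term $K$.* Take $\phi=\phi(Z,R)\ge0$ with $\|\phi\|_2=1$, and let $h(\boldsymbol x)=\mathbb E[\phi\mid X\ge\boldsymbol x]$, with $h=0$ where $H=0$. The events $\{X\ge\boldsymbol x\}$, $\boldsymbol x\in L$, are nested, so Doob's inequality gives $\|h_L^*\|_2\le2$. For $\boldsymbol t\le T$, Cauchy–Schwarz, (4.1) and (5.3) give
$$\mathbb E[\phi K(\boldsymbol t)]=\int hG^{-1}\mathrm dg_{\boldsymbol t}\le G(\boldsymbol t)^{-p/2}\,\Theta_h(T)^{1/2}.$$
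The left side is a deterministic function of $\boldsymbol t$. Integrating against $|A|$ and taking expectations yields $\mathbb E[\phi\int K\,\mathrm db]\le CM_p$. Now take the supremum over $\phi$.

*The term $J$.* Let $\mathbb P_u$ denote conditioning on $R_1=u$. On the line $L_u=\{u\}\times[0,\infty)$ put $h(\boldsymbol x)=\mathbb E_u[\phi\mid X\ge\boldsymbol x]$. The horizontal leg contributes to $\mathbb E[\phi J(\boldsymbol t)]$ the amount
$$\int hG^{-1}\mathrm dg_{\boldsymbol t}\le G(\boldsymbol t)^{-1/2}\Big(\int h^2\,\mathrm dg_{\boldsymbol t}\Big)^{1/2},$$
with both integrals taken over that leg. For $\boldsymbol t\le T$,
$$\int h^2\mathrm dg_{\boldsymbol t}=\int_{u<t_1}\mathbb P_u(R_2\ge t_2)\,h(u,t_2)^2\,\mathbb P(R_1\in \mathrm du)\le\int\mathbb E_u[(h^*_{L_u})^2\mid T]\,\mathbb P(R_1\in \mathrm du).$$
By Doob's inequality under each $\mathbb P_u$, the right side has mean at most 4. The vertical leg is treated in the same way, conditioning on $R_2$. As for $K$, we obtain $\|\int J\,\mathrm db\|_2\le4M_1\le4M_p$.

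*The bias.* The case $n=1$ is trivial. Let $N=n-1\ge1$ and $h^2=e^{-NH/2}$. On $L_u$ we have $(h^*_{L_u})^2\le1\{X_1\ge u\}e^{-NH(u,X_2)/2}$. Since $\mathbb P(X_1\ge u,\,H(u,X_2)\le y)\le y$ for all $y\ge0$, this has mean at most $2/N$. Horizontal lines are symmetric, so $\mathbb E\Theta_h\le C/N$. Lemma 5.4 b) and two applications of Cauchy–Schwarz give
$$\|\mathbb E\hat a_n-a\|_v\le\frac{C}{\sqrt N}\,\Big\|\int\Big(\int e^{-NH/2}G^{-1-p}\,\mathrm dg_{\boldsymbol t}\Big)^{1/2}|A|(\mathrm d\boldsymbol t)\Big\|_2 .$$
The norm is at most $M_p$ by (4.1). It tends to zero by (4.2) and dominated convergence. ∎

*Proof of Lemma 5.6.* Put $\beta^m=\alpha^m/G$. If a process $\xi$ is independent of $O^m$, Minkowski's inequality given $Z^m$ shows that
$$\Big\|\int|\xi|\,\mathrm d|\beta^m|\Big\|_2\le\Big\|\int\|\xi(\boldsymbol t)\|_2\,G(\boldsymbol t)^{-1/2}|A|(\mathrm d\boldsymbol t)\Big\|_2.\tag{5.4}$$
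With $V$ computed from $O^1,\dots,O^n$, we have
$$\Delta_n=GV\beta^0+\frac1n\sum_{m=1}^nd_n^m\beta^m,\qquad d_n^m=nG\big((V^m)^+-V^m\big).$$
By (5.4) and Lemma 5.4, $\mathbb E\|GV\beta^0\|_v^2\le2M_1^2$ and $\mathbb E\|(GV-1)\beta^0\|_v^2\to0$. It remains to treat the sum.

For $0<\eta\le1$ put $\epsilon_\eta=\epsilon\,1\{H(e)\le\eta\}$. Let $Y^m(\boldsymbol x)$ count the indices $l\ne0,m$ with $X^l\ge\boldsymbol x$. By (5.2), $|d_n^m|\le d^m_{n,1}$, where
$$d^m_{n,\eta}=nGV^m\Big[\frac{\epsilon^0_\eta}{1+Y^m(e^0)}+\sum_{l\ne0,m}\frac{\epsilon_\eta^l\,1\{X^0\ge e^l\}}{(1+Y^m(e^l))^2}\Big].$$
Let $U_\eta$ be $J+K$ with the indicator of $\{H\le\eta\}$ inserted, at $e$ in $J$ and in the integrand of $K$. We claim that
$$\Big\|\frac1n\sum_m\int d^m_{n,\eta}\,\mathrm d|\beta^m|\Big\|_2\le C\Big\|\int U_\eta\,\mathrm db\Big\|_2+C\rho_n,\tag{5.5}$$
where $\rho_n\le CM_p$ and $\rho_n\to0$. Steps 1 to 3 prove this.

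*Step 1: removing the random denominators.* Expand the square of the left side. Each term involves $O^0$ and at most four further observations explicitly, and we condition on these. By (5.2), deleting them from $V^m$ costs at most a factor 8. Also, $Y^m(\boldsymbol x)$ is at least a binomial variable $B$ with parameters $N'\ge(n-4)_+$ and $H(\boldsymbol x)$. The elementary bound
$$\mathbb E\frac1{(B+1)\cdots(B+q)}\le\big((N'+1)H(\boldsymbol x)\big)^{-q}$$
gives $\|(1+B)^{-1}\|_q\le C_q/(1+nH(\boldsymbol x))$. By Hölder's inequality and Lemma 5.4 b), we may therefore replace $GV^m$ by 1 and $Y^m$ by $nH$ in every term, at the cost of a constant.

Put $J_n=n\epsilon_\eta/(1+nH(e))$ and $\mu=n^{-1}\sum_m|\beta^m|$. The left side of (5.5) is then at most a constant times
$$\Big\|\int J_n^0\,\mathrm d\mu\Big\|_2+\Big\|\frac1{n^2}\sum_{m\ne l}\int(J_n^l)^2\,1\{X^0\ge e^l\}\,\mathrm d|\beta^m|\Big\|_2 .$$

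*Step 2: decoupling.* The double sum is four times the average, over all subsets $I\subset\{1,\dots,n\}$, of the sum over $m\in I$ and $l\notin I$. Its terms are non-negative. Hence the second norm is at most $4\|n^{-1}\sum_l\zeta_l\|_2$, where
$$\zeta_l=\int(\tilde J_n^l)^2\,1\{X^0\ge\tilde e^l\}\,\mathrm d\mu$$
and the tilde denotes an independent copy of the sample. Given $\mu$ and $O^0$, the $\zeta_l$ are independent with mean $\int K_n^0\,\mathrm d\mu$, where
$$K_n=\int1\{X\ge\boldsymbol x,\ H\le\eta\}\Big(\frac{n}{1+nH}\Big)^2S\,\mathrm dg_{\boldsymbol t}.$$
Since $J_n\sqrt{H(e)}\le\sqrt n$, Minkowski's inequality in $O^0$ gives $\|\zeta_l\|_2\le\sqrt n\,\|\int J_n^0\,\mathrm d\mu\|_2$. Splitting the average into its conditional mean and fluctuation, we bound the left side of (5.5) by $C\|\int(J_n^0+K_n^0)\,\mathrm d\mu\|_2$.

*Step 3: averaging over $\mu$.* Clearly $J_n\le n$. The variable $H(e)$ is stochastically larger than a uniform one, so $K_n\le\int_0^1n^2(1+ny)^{-2}\mathrm dy\le n$. Thus $J_n+K_n\le\min(2n,U_\eta)$. Given $O^0$, the integral against $\mu$ is an average of independent terms, and $\mathbb E\mu=b$. Its mean and variance, together with (5.4), give (5.5) with
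$$\rho_n=\Big\|\int\Big(\frac{\mathbb E[\min(2n,U_1)^2]}{nG}\Big)^{1/2}\mathrm d|A|\Big\|_2 .$$
The variable $\min(2n,U_1)^2/n$ is at most $2U_1$ and tends to zero. Also $\mathbb EU_1=2\log(1/G)\le CG^{1-p}$. Hence $\rho_n\le CM_p$ and $\rho_n\to0$.

Taking $\eta=1$ in (5.5) and using Lemma 5.5 proves the first assertion.

*Step 4: the limit.* Put $d=J^0-K^0$, and let $[x]_\ell$ be $x$ truncated to $[-\ell,\ell]$. Two limits hold in $L^2$ for fixed $\ell$:

- By (5.4) and Lemma 5.4 c), $\|n^{-1}\sum_m([d_n^m]_\ell-[d]_\ell)\beta^m\|_v\to0$.
- By Lemma A.3 given $O^0$, $\|n^{-1}\sum_m[d]_\ell\beta^m-[d]_\ell\,a\|_\square\to0$.

To bound the truncation error, put $\bar d=d^m_{n,1}-d^m_{n,\eta}$. It involves only exits with $H>\eta$. The conditioning of Step 1, applied to each summand, gives $\|\bar d(\boldsymbol t)\|_4\le C\eta^{-2}$. Moreover,
$$|d_n^m-[d_n^m]_\ell|\le d^m_{n,\eta}+\bar d^{\,2}/\ell.$$
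By (5.4) and (5.5), the $L^2$ norm of $\|n^{-1}\sum_md_n^m\beta^m-d\,a\|_\square$ therefore has upper limit at most
$$C\Big\|\int U_\eta\,\mathrm db\Big\|_2+\frac{CM_1}{\eta^4\ell}+\Big\|\int(|d|-\ell)_+\,\mathrm db\Big\|_2 .$$
Let $\ell\to\infty$ and then $\eta\to0$. This bound vanishes by Lemma 5.5, (4.2) and dominated convergence. ∎

*Proof of Theorem 5.2.* Replacing one observation by an independent copy changes $n\hat a_n$ by the difference of two copies of $\Delta_{n-1}$. Lemmas A.3 and 5.6 give $\mathbb E\|\hat a_n-\mathbb E\hat a_n\|_\square^2\le CM_p^2/n$. Lemma 5.5 bounds the bias, which proves a).

By Lemma 5.5 and (5.4), $\mathbb E\|\psi\|_v^2\le CM_p^2$, and $\mathbb E\psi=a$. Apply Lemma A.3 to $\Xi=\hat a_n-n^{-1}\sum_m\psi^m$. This gives
$$n\,\mathbb E\|\Xi-\mathbb E\Xi\|^2_\square\le CM_p\big(\mathbb E\|\Delta_{n-1}-\psi^0\|_\square^2\big)^{1/2}\to0,$$
and $\sqrt n\,\|\mathbb E\Xi\|_v\to0$ by Lemma 5.5.

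The finite measure $\lambda(B)=\mathbb E[\|\psi\|_v|\psi|(B)]$ satisfies $\mathbb E[|\psi|(B)^2]\le\lambda(B)$. By Lemma A.1, the class of variables $\psi([0,\boldsymbol t])$ has polynomial $L^2$ bracketing numbers. It is therefore Donsker [21, Theorem 2.5.6], which proves b).

Let $\sigma_m=1$ if observation $m$ is kept and $\sigma_m=-1$ otherwise. Part b), applied to the sample and to the subsample, gives
$$\sqrt n(\hat a_n^*-\hat a_n)=n^{-1/2}\sum_m\sigma_m(\psi^m-a)+o_{\mathbb P}(1)$$
in $\|\cdot\|_\square$. The conditional multiplier central limit theorem for Donsker classes [21, Theorem 2.9.6] proves c). ∎

## 6. Optimal Rates in Actuarial Estimation

A cash flow with a two-dimensional canonical representation [2, 3] is a payment measure if its payments cease at absorption. So is the product of the discounted cash flows of two insured persons, whose expected total mass is their mixed second moment. Section 5 therefore covers reserves and second moments without a finite horizon and without bounded variation of the payment functions. The weights do not depend on the contract.

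We now show that the moment condition cannot be improved in general. Let each subject start in state 0 and move at a finite time $T_k$ to one of two absorbing states, 1 or 2. Let $\mathcal M_p$ consist of all such laws satisfying Assumption 2.1 and
$$\mathbb E[G(T)^{-p}]\le2 .$$
Let $\theta$ be either of the two quantities
$$\boldsymbol P_{(1,1)}(2,2),\qquad \mathbb P(T_1+T_2>3).$$
The first is a bivariate transition probability. The second is a tail probability of the total paid under two life annuities.

**Theorem 6.1.** Let $p>0$.

a) The estimator of Definition 4.1 satisfies
$$\sup_{\mathcal M_p}\mathbb E|\hat\theta_n-\theta|\le C\,n^{-\min(1/2,\;p/(p+2))}.$$

b) Let $p<2$ and $r_n=n^{-p/(p+2)}(\log n)^{-11}$. Every sequence of estimators $\tilde\theta_n$ satisfies
$$\liminf_n\ \sup_{\mathcal M_p}\mathbb P(|\tilde\theta_n-\theta|>r_n)\ge\tfrac12 .$$
For every such sequence there is also a single law in $\mathcal M_p$ with $\limsup_n\mathbb P(|\tilde\theta_n-\theta|>r_n)\ge\frac12$. Both statements remain true if the marginal laws of $Z_1,Z_2,R_1,R_2$ are known.

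c) If $p\ge1$ and $G$ is known, there is an unbiased estimator with variance at most $2/n$.

**Remark 6.2.** The likelihood factorises into a part for $Z$ and a part for $R$, so the semiparametric information bound does not depend on whether $G$ is known [20]. For $1\le p<2$ the bound is finite by c). Yet by b), no estimator is root-$n$ consistent throughout $\mathcal M_p$. At $p=1$, the classical univariate condition, the optimal rate is $n^{-1/3}$ up to logarithms.

*Proof of Theorem 6.1.* Both targets correspond to $A=\Phi\delta_T$ with $0\le\Phi\le1$. For c), average $\Phi\,1\{T\le R\}/G(T)$.

For a) with $p\ge2$, use Theorem 5.2. For $p<2$, split $A$ into its parts on $\{G\ge y\}$ and $\{G<y\}$. The first has $M_2^2\le2y^{p-2}$. The second has expected mass at most $2y^p$, and so does its estimator by Lemma 5.4 b). The risk is thus at most $C(y^{p-2}/n)^{1/2}+4y^p$. Take $y=n^{-1/(p+2)}$.

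We turn to b).

*The family of laws.* Choose pairwise disjoint intervals $[x-2h,x+2h]\subset(1,2)$, with $2^k$ intervals at each level $k\ge1$. Each defines a square box with centre $(x,3-x)$ and side $4h$. Of any two boxes, one lies strictly above and to the left of the other. Put
$$c_k=\frac{2^{-k}}{k(k+1)},\qquad w_k=\frac1{k(k+1)}\Big(\frac{c_k}{2k^2}\Big)^p .$$
The pair $R$ selects each box of level $k$ with probability $c_k$. The pair $T$ selects it with probability $2^{-k}w_k$. With the remaining probability, $T=(1,1)$ and both subjects end in state 2.

Each box of level $k$ has parameters $\chi\in\{\pm1\}$ and $\kappa\in[k^{-2},1]$. Within their selected boxes,
$$T=(x,3-x)+h\sigma,\qquad R=(x,3-x)+2h\rho,\qquad\sigma,\rho\in\{\pm1\}^2 .$$
The value $\sigma$ has probability $(1+\chi\sigma_1\sigma_2)/4$. The value $\rho$ has probability $\kappa/2$ if $\rho_1=\rho_2$, and $(1-\kappa)/2$ otherwise. Subject $i$ ends in state 1 exactly when $\sigma_i=1$.

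The four marginal laws do not depend on the parameters. In a box of level $k$ we have $G(T)=c_k\kappa/2\ge c_k/(2k^2)$, and $G(1,1)=1$. So every law of the family lies in $\mathcal M_p$. Both targets equal
$$\theta=\sum_k\frac{w_k}4(1+\bar\chi_k),$$
where $\bar\chi_k$ is the average of $\chi$ over level $k$.

*The prior.* Draw independent fair signs $\omega_k$. For each box of level $k$, independently draw $i\in\{1,\dots,k\}$ with probability proportional to $\binom{2k}{k+i}$, and set
$$\kappa=(i/k)^2,\qquad\chi=\omega_k(-1)^{i-1}.$$
A finite difference of order $2k$ annihilates polynomials of lower degree, so $\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}i^{2j}=0$ for $0\le j<k$. It follows that
$$\mathbb E[\chi\kappa^j\mid\omega_k]=0\quad(1\le j<k),\qquad \mathbb E[\chi\mid\omega_k]=\omega_ks_k,\tag{6.1}$$
where $s_k=\binom{2k}k\big/\big(4^k-\binom{2k}k\big)\ge1/(2\sqrt k)$.

*The sign $\omega_k$ cannot be recovered.* Given $n\ge2$, let $k=\lceil(\log_2n)/(p+2)\rceil$. Reveal to the statistician the parameters of all other levels and the boxes selected by every $T^m$ and $R^m$. Call an observation a *hit* of a box if $T$ and $R$ both select that box.

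If $T$ and $R$ select different boxes, the observation shows one coordinate of $\sigma$ and one of $\rho$. These are independent fair signs, whatever the parameters. If $T=(1,1)$, it shows nothing more. So only hits are informative, and each possible outcome of a hit has one of the probabilities
$$\kappa/2,\qquad(1-\kappa)/4,\qquad\kappa(1\pm\chi)/8 .$$
A sequence of outcomes of $j$ hits therefore has probability $q_0(\kappa)+\chi q_1(\kappa)$, with polynomials of degree at most $j$ and $q_1(0)=0$. For $j<k$, (6.1) shows that its prior mean does not depend on $\omega_k$.

The expected number of hits of one box of level $k$ is $n2^{-k}w_kc_k\le n2^{-k(p+2)}\le1$. The probability that some such box has at least $k$ hits is therefore at most $2^k/k!$. The box parameters are independent given $\omega_k$. Hence any guess of $\omega_k$ is correct with probability at most $\frac12+2^k/k!$.

*Conclusion.* By Chebyshev's inequality, $|\bar\chi_k-\omega_ks_k|\le s_k/2$ except with probability $16k2^{-k}$. On this event, an estimate of $\theta$ with error below $w_ks_k/8$ determines $\omega_k$. Since $p<2$,
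$$w_ks_k\ge C^{-1}2^{-kp}k^{-4p-5/2}\gg r_n .$$
The prior average of $\mathbb P(|\tilde\theta_n-\theta|>r_n)$ is thus at least $\frac12-o(1)$, which is the first claim.

The prior does not depend on $n$. By the reverse Fatou lemma, the prior average of $\limsup_n\mathbb P(|\tilde\theta_n-\theta|>r_n)$ is at least $\frac12$. This gives the second claim. ∎

## 7. Two Examples

We now show why Section 4 changes the estimator. Each subject is either alive or dead, and $\hat S_1,\hat S_2$ are the marginal Kaplan–Meier estimators.

Without perturbation, the bivariate Aalen–Johansen estimator [2] of $\mathbb P(T>\boldsymbol t)$ is the Volterra estimator. It solves
$$\hat S^{V}(\boldsymbol t)=\hat S_1(t_1)+\hat S_2(t_2)-1+\int_{(0,\boldsymbol t]}\hat S^V(\boldsymbol u^-)\,\boldsymbol\Lambda^{(n)}(\mathrm d\boldsymbol u),$$
where $\boldsymbol\Lambda^{(n)}$ is the Nelson–Aalen estimator of double failures. Dabrowska's estimator is
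$$\hat S^D(\boldsymbol t)=\hat S_1(t_1)\hat S_2(t_2)\prod_{0<\boldsymbol u\le\boldsymbol t}\frac{Y\,Y^{12}}{Y^1Y^2}(\boldsymbol u).$$
Here $Y(\boldsymbol u)$ counts the pairs with $X\ge\boldsymbol u$. Among these, $Y^k$ counts those with $T_k\ne u_k$, and $Y^{12}$ those satisfying both conditions. If every count is replaced by its mean, the formula returns $\mathbb P(T>\boldsymbol t)$ [7].

**Theorem 7.1.** Let $T_1=T_2$ be uniform on $(1,2)$. Let $R_2=\infty$, and let $R_1$ equal $1/2$ or $\infty$ with equal probability. Then $G\ge1/2$, but $\hat S^V(2,2)/\sqrt n$ converges in law to $N(0,1/48)$.

**Theorem 7.2.** There are laws of $T$ and $R$ with $\mathbb E[G(T)^{-p}]<\infty$ for all $p$, points $\boldsymbol t_k$, and integers $m_k,n_k\to\infty$ with the following property. For large $k$ and sample size $n_k$,
$$\mathbb P\big(\hat S^D(\boldsymbol t_k)>\exp(m_k^{1/4}),\ Y(\boldsymbol t_k)\ge m_k/2\big)\ge\tfrac13 .$$

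**Remark 7.3.** Pruitt [14] showed that $\hat S^D$ assigns negative mass. Theorem 7.2 shows that its supremum need not be bounded in probability, even where many pairs remain at risk. Theorem 7.1 does not contradict [2], since the cumulative rate at $(2,2)$ is infinite. Theorem 5.2 applies in both examples.

*Proof of Theorem 7.1.* Let $B$ be the set of pairs with $R_1=\infty$, and let $k=\#B$. Write $S_B$ and $S_n$ for the empirical survival functions of $B$ and of the whole sample. Then $\hat S_1=S_B$ and $\hat S_2=S_n$. The measure $\boldsymbol\Lambda^{(n)}$ is the Nelson–Aalen measure $\Lambda_B$ of $B$, placed on the diagonal.

Since $\int_{(0,t]}S_B(u^-)\Lambda_B(\mathrm du)=1-S_B(t)$, the function $E(t)=\hat S^V(t,t)-S_B(t)$ solves
$$\mathrm dE=E_-\,\mathrm d\Lambda_B+\mathrm d(S_n-S_B).$$
The product $\prod_{v>u}(1+\Delta\Lambda_B(v))$ telescopes to $1+kS_B(u)$. Hence
$$\hat S^V(2,2)=\int(1+kS_B)\,\mathrm d(S_n-S_B)=\frac1n\Big(\frac{(k-1)(n-k)}2-U\Big),$$
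where $U=\#\{(i,j):i\in B,\ j\notin B,\ T_1^i>T_1^j\}$. This is a Mann–Whitney statistic. It is asymptotically normal with mean $k(n-k)/2$ and variance $k(n-k)(n+1)/12$, and $k/n\to1/2$. ∎

*Proof of Theorem 7.2.* Let $m_1=2$, $m_k=\prod_{i<k}(m_i+1)$ and $q_k=\exp(-m_k^{1/5})$. Put
$$\boldsymbol z_{k,i}=\Big(k+\frac i{m_k+1},\ k+1-\frac i{m_k+1}\Big),\qquad1\le i\le m_k .$$
Generate $T$ in stages. At stage $k$ it stops at $(k,k)$ with probability $1-q_k$. Otherwise it draws an index uniformly from $\{0,\dots,m_k\}$. It stops at $\boldsymbol z_{k,i}$ if the index is $i\ge1$, and proceeds to stage $k+1$ if the index is 0. Generate $R$ in the same way, but without stops at $(k,k)$. Then
$$\mathbb E[G(T)^{-p}]\le1+\sum_kq_k(m_k+1)^{2p}<\infty.$$

Fix $k$, and write $m=m_k$ and $\boldsymbol z_{k,i}=(x_i,y_i)$. Let $\boldsymbol t_k=(x_m,y_1)$, and merge all later stages into the index 0. Take a Poisson sample size such that each pair of stage-$k$ indices of $(T,R)$ has expected count $m$. The counts of all pairs of values are then independent Poisson variables with means at least $m$. Let $N_{00}$ be the count for the indices $(0,0)$.

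The factor of $\hat S^D(\boldsymbol t_k)$ at $(x_i,y_j)$ equals one if $i>j$. So does every factor with one coordinate at most $k$ and the other above $k$. The remaining factors give $\log\hat S^D(\boldsymbol t_k)=\sum_c\pm\log Y_c$, with $O(m^2)$ counts $Y_c$, each of which includes $N_{00}$. These counts are of three kinds.

- At $(x_i,y_j)$ with $i\le j$, a pair is at risk if both of its indices lie in $\{i,\dots,j\}\cup\{0\}$, a set of size $s=j-i+2$. For $s\ge3$, the means of $Y,Y^1,Y^2,Y^{12}$ are $ms^2$, $ms(s-1)$, $ms(s-1)$ and $ms(s-2)$. For $s=2$ they are $4m,2m,2m,2m$. There are $m+2-s$ such points.
- The marginal factors of stage $k$ have counts with means $ms^2$ and $ms(s-1)$, for $2\le s\le m+1$.
- The $O(m^2)$ counts at coordinates at most $k$ have means at least $m(m+1)^2$.

Thus $\sum_c1/\mathbb EY_c=O(1)$, and the last two kinds contribute $O(1/m)$ to this sum. Except with probability $O(m^2e^{-m/8})$, every $Y_c$ and $N_{00}$ is at least half its mean. Since $|\log x-(x-1)|\le(x-1)^2$ for $x\ge1/2$,
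$$\log\frac{\hat S^D(\boldsymbol t_k)}{\mathbb P(T>\boldsymbol t_k)}=\mathcal L+O_{\mathbb P}(1),\qquad\mathcal L=\sum_c\pm\Big(\frac{Y_c}{\mathbb EY_c}-1\Big).$$
The variable $\mathcal L$ is a linear combination of independent centred Poisson variables. The coefficient of $N_{00}-m$ is $\sum_c\pm1/\mathbb EY_c$, which converges to
$$-\frac14+\sum_{s\ge3}\Big(\frac1{s^2}+\frac1{s(s-2)}-\frac2{s(s-1)}\Big)=\frac{\pi^2}6-\frac74\ne0 .$$
Hence $\operatorname{Var}\mathcal L\ge m/C$ for large $k$. All Poisson means are at least $m$, so the standardised cumulant of $\mathcal L$ of order $r\ge3$ is at most $m^{1-r/2}$ in absolute value. The standardised $\mathcal L$ is therefore asymptotically normal.

Finally, $\log\mathbb P(T>\boldsymbol t_k)=O(m^{1/5})$. The event in the theorem thus has probability tending to $1/2$ under the Poisson sample size. Some fixed size $n_k\ge m/2$ then gives it probability at least $1/3$. ∎

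## 8. Concluding Remarks

Strong consistency, weak convergence and resampling on the entire plane are available for bivariate transition probabilities and cash flows, once the Volterra solution is replaced by path weights. The strong law needs no more than on the line. Root-$n$ inference under unrestricted censoring needs the inverse moment of order two, and this is a property of the statistical problem itself.

Some questions remain open. The bounds in Theorem 6.1 differ by a logarithmic factor. We do not claim that $\hat a_n$ is efficient, and we have not treated the Prentice–Cai estimator. In three or more dimensions the events used in Lemma 5.5 are no longer nested, so a different argument is needed.

## A. Appendix

**Lemma A.1.** Let $\lambda$ be a finite measure on $[0,\infty)^2$ and $0<r\le1$. There are at most $Cr^{-2}$ pairs of sets $B\subset B'$ with $\lambda(B'\setminus B)\le r\|\lambda\|_v$, such that every $[0,\boldsymbol t]$ lies between the two sets of some pair.

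*Proof.* On each axis choose $O(1/r)$ points $0=q_0<\dots<q_k=\infty$ such that each open interval between neighbours has marginal mass at most $r\|\lambda\|_v/2$. Take products of the pairs $[0,q_i]\subset[0,q_{i+1})$. ∎

**Theorem A.2** ([11, Theorem 1.2], for the squared norm). Let $f$ map $\{\pm1\}^n$ into a normed space, and let $\varepsilon$ be uniform on $\{\pm1\}^n$. Let $2D_jf(\varepsilon)$ be $f(\varepsilon)$ minus its value with coordinate $j$ flipped. Then
$$\mathbb E\|f(\varepsilon)-\mathbb Ef(\varepsilon)\|^2\le\frac{\pi^2}4\sup_{\delta}\mathbb E\Big\|\sum_j\delta_jD_jf(\varepsilon)\Big\|^2 ,$$
where the supremum is over i.i.d. sequences $(\delta_j)$ with mean zero and variance one, independent of $\varepsilon$.

**Lemma A.3.** Let $\Xi$ be a random signed measure depending on $n$ independent variables, with $\mathbb E\|\Xi\|_v^2<\infty$. Let $\Xi^j$ be obtained by replacing the $j$-th variable by an independent copy. Then
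$$\mathbb E\|\Xi-\mathbb E\Xi\|_\square^2\le C\Big(\sum_j\mathbb E\|\Xi-\Xi^j\|_\square^2\Big)^{1/2}\Big(\sum_j\mathbb E\|\Xi-\Xi^j\|_v^2\Big)^{1/2}.$$

*Proof.* First fix signed measures $\mu_j$, and put $\sigma^2=\sum\|\mu_j\|_\square^2$ and $\Gamma^2=\sum\|\mu_j\|_v^2$. The measure $\lambda=\sum\|\mu_j\|_v|\mu_j|$ has mass $\Gamma^2$, and $\sum\mu_j(B)^2\le\lambda(B)$ for every Borel set $B$.

The vectors $(\mu_j([0,\boldsymbol t]))_j$ have length at most $\sigma$. By Lemma A.1, they are covered by $C(\Gamma/r)^4$ Euclidean balls of radius $r\le\sigma$. Dudley's entropy bound for independent fair signs gives
$$\Big(\mathbb E\Big\|\sum_j\varepsilon_j\mu_j\Big\|_\square^2\Big)^{1/2}\le C\int_0^\sigma\sqrt{1+\log(\Gamma/r)}\,\mathrm dr\le C\sqrt{\sigma\Gamma}.$$
For independent centred multipliers $\delta_j$ of variance one, symmetrise, apply this bound to $\delta_j\mu_j$, and use Cauchy–Schwarz. This gives $\mathbb E\|\sum\delta_j\mu_j\|_\square^2\le C\sigma\Gamma$.

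Now take two independent samples. Let $f(\varepsilon)$ be the value of $\Xi$ when $\varepsilon_j$ selects the sample that supplies the $j$-th variable. Then $f(\varepsilon)$ and $f(-\varepsilon)$ are independent copies of $\Xi$, so
$$\mathbb E\|\Xi-\mathbb E\Xi\|_\square^2\le\mathbb E\|f(\varepsilon)-f(-\varepsilon)\|_\square^2\le4\,\mathbb E\|f(\varepsilon)-\mathbb E_\varepsilon f\|_\square^2 .$$
Apply Theorem A.2 given both samples, then the preceding bound with $\mu_j=D_jf(\varepsilon)$, and finally Cauchy–Schwarz. ∎
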